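\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,braket}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\MM}{\mathbb M}
\newcommand{\cT}{\mathcal T}
\newcommand{\hN}{\hat N}
\newcommand{\kb}[1]{\ket{#1}\!\bra{#1}}

\begin{document}

\title{Optimal classical shadows of continuous variable systems\\ from Gaussian measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the sample complexity of continuous variable (CV) shadow tomography with single-copy Gaussian measurements. Suppose that the $r$-mode marginals of an unknown state have $n$-th energy moment at most $E$. We wish to predict $L$ observables, each acting on $r$ modes and growing at most like the $\alpha$-th power of the energy, with accuracy $\epsilon$ and probability $1-\delta$. For fixed $r$ and $0\le\alpha<n$, we show that
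\[
N=\Theta\Big(\epsilon^{-2}(E/\epsilon)^{\frac{2\alpha+3r/2}{n-\alpha}}\log(L/\delta)\Big)
\]
copies are necessary and sufficient in the worst case. The lower bound allows adaptivity, feed-forward and joint measurements of all the modes of a copy. The upper bound is attained by a non-adaptive protocol with one weak beam splitter and two homodyne detectors per mode. We also find the exact order for the randomised homodyne measurement of Becker, Datta, Lami and Rouz\'e. As $\epsilon\to0$ at fixed $E$, that measurement is optimal if and only if $r\le10n$. Finally, we learn all $r$-mode marginals of an $m$-mode state in weighted trace norm, with the optimal coefficient of $\log m$.
\end{abstract}

\section{Introduction}

Many uses of a quantum device require only a list of expectation values, and these can be much cheaper to obtain than a full description of the state. Aaronson formalised this task as shadow tomography~\cite{Aar}. Huang, Kueng and Preskill~\cite{HKP} showed that randomised single-copy measurements often suffice. The outcomes are stored as a \emph{classical shadow}, from which $L$ observables can be predicted at a cost proportional to $\log L$.

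For bosonic modes the readily available measurements are Gaussian, and the Hilbert space is infinite-dimensional. Becker, Datta, Lami and Rouz\'e~\cite{BDLR} extended classical shadows to this setting under a constraint on the local energy moments. Their main theorem says that homodyne detection with random phases predicts local, possibly unbounded, observables from polynomially many samples. The degree of the polynomial is large, and no lower bound is given. In the simplest case of bounded observables on one mode with mean energy $E$, their argument and the pattern function estimates of~\cite{AGG,Gan} give $E^{26/3}\epsilon^{-32/3}$ samples, up to logarithms.

We show that the correct order in this case is $E^{3/2}\epsilon^{-7/2}$. More generally, we find it for every locality, every moment and every growth rate of the observables. We do so both for the measurement of~\cite{BDLR} and for the best single-copy Gaussian measurement. The two answers are not always the same.

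\medskip
\noindent\emph{Related works:} Gandhari et al.~\cite{Gan}, independently of~\cite{BDLR}, obtained a sample bound of order $d^{13/3}$, up to logarithms, for one mode truncated to $d$ levels. They left lower bounds as an open problem. Yang, Sun and Zhou~\cite{YSZ} give a variance bound of order $d^4$ for a discretised homodyne protocol. Our variance bound in the truncated model is $d^{3/2}$. Homodyne shadows have also been applied to moments~\cite{TSK} and to inner products of states~\cite{Wang}. Lower bounds are known for other tasks, among them full tomography of energy-constrained states~\cite{Mele}, tomography of Gaussian states~\cite{Chen}, and estimation of smooth Wigner functions~\cite{GA}.

Several of our tools are borrowed. The snapshots are the pattern functions of~\cite{DMP}, in the form used in~\cite{BDLR,Gan}. Our truncation is a hyperbolic cross, a standard device in approximation theory~\cite{DTU}. The variance analysis uses Strichartz's inequality~\cite{Str,HZ} and a duality argument modelled on Mattila's treatment of fractal measures~\cite{Mat}. Unbalanced double homodyning is a known technique, see e.g.~\cite{Cha}. Our first lower bound starts from the even and odd thermal states with which Lami~\cite{Lami}, following Sabapathy and Winter~\cite{SW}, hid data from Gaussian measurements.

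\subsection{Two CV shadow protocols}

Each copy of an unknown $m$-mode state $\rho$ is measured in one of the following ways. The parameter $M\ge2$ is a power of two.

\begin{enumerate}
\item[(a)] \emph{Homodyne detection}~\cite{BDLR}. On every mode $j$, draw an independent uniform phase $\theta_j$ and measure $X_j\cos\theta_j+P_j\sin\theta_j$.
\item[(b)] \emph{Tapped homodyne detection}. Draw a level $b\in\{M,2M,4M,\dots,M^2\}$ with probability
\begin{equation}\label{eq:wb}
w_b\propto\big(1+\log_2\min\{b/M,\,M^2/b\}\big)^{-2}.
\end{equation}
Mix every mode with the vacuum on a beam splitter of transmissivity $\eta_b=1-1/b$. Then apply (a) to all $2m$ outputs. We call the weak reflected beams the \emph{taps}, and denote their outcomes by $y_j$.
\end{enumerate}

For a set $A$ of modes, the homodyne data on $A$ define a snapshot $\hat\rho_A$, an infinite matrix in the Fock basis (Section~\ref{sec:cv}). In (b) we form it from the transmitted beams. The taps serve to give little weight to rounds of very high energy. Such rounds are rare, but they can dominate the variance in (a).

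\subsection{Moment constraints}

Fix an integer $1\le r\le m$ and real numbers $0\le\alpha<n$. On any set of modes, $\hN$ is the total number operator and $H=I+\hN$. We work with the classes of states and observables of~\cite{BDLR}. Let
\[
\mathcal S(E)=\Big\{\rho:\ \max_{|A|\le r}\Tr[\rho_AH^n]\le E\Big\},\qquad
\|B\|_1^{(\alpha)}=\|H^{\alpha/2}BH^{\alpha/2}\|_1 .
\]
An observable $O$ on at most $r$ modes is \emph{admissible} if $\|H^{-\alpha/2}OH^{-\alpha/2}\|_\infty\le1$. It stays admissible when its region is enlarged. By duality, $\|\cdot\|_1^{(\alpha)}$ does not increase under partial traces. We may therefore take $|A|=r$ throughout.

Let $\Pi_a$ project onto $\{H\le a\}$, and put $Q_a=\Pi_a-\Pi_{a/2}$ for $a\in\{1,2,4,\dots\}$. In place of the square cutoff of~\cite{BDLR} we use
\begin{equation}\label{eq:trunc}
\cT_M(B)=\sum_{ab\le M^2}Q_aBQ_b=\sum_{b\in\{M,2M,\dots,M^2\}}\cT_{M,b}(B).
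\end{equation}
Here $\cT_{M,M}(B)=\Pi_MB\Pi_M$, and $\cT_{M,b}(B)=\Pi_{M^2/b}BQ_b+Q_bB\Pi_{M^2/b}$ for $b>M$. The thin strips added to the square improve the truncation error from $M^{-(n-\alpha)/2}$ to $M^{-(n-\alpha)}$.

\begin{prop}\label{prop:bias}
There is $C=C(n,\alpha)$ such that every state satisfies $\|\rho-\cT_M(\rho)\|_1^{(\alpha)}\le CM^{-(n-\alpha)}\Tr[\rho H^n]$.
\end{prop}

The shadows of the two protocols are
\begin{equation}\label{eq:shadows}
\text{(a)}\quad\hat\sigma_A=\cT_M(\hat\rho_A),\qquad\quad
\text{(b)}\quad\hat\sigma_A=\frac1{w_b}\Big(\prod_{j\in A}f_0(y_j)\Big)\,\eta_b^{-\hN/2}\,\cT_{M,b}(\hat\rho_A)\,\eta_b^{-\hN/2},
\end{equation}
where $f_0(y)=\frac12\int|\xi|e^{-\xi^2/4-i\xi y}d\xi$ is the pattern function of the vacuum. We write $\sigma_A^{(N)}$ for the average of $N$ independent shadows.

\section{Main results}

The symbols $\lesssim,\gtrsim,\asymp$ and the positive constants $c,C,\epsilon_0$ depend only on $r,n,\alpha$. Let $E\ge2$, $0<\epsilon\le1$ and $0<\delta\le1/4$, and set
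\begin{equation}\label{eq:V}
\Lambda=(E/\epsilon)^{\frac1{n-\alpha}},\qquad
V_{\rm G}=\Lambda^{2\alpha+3r/2},\qquad
V_{\rm hom}=V_{\rm G}\big(1+E\Lambda^{(r-10n)/6}\big).
\end{equation}
We take $M$ to be the power of two in $[C_0\Lambda,2C_0\Lambda)$. The constant $C_0(n,\alpha)\ge2$ is chosen so that the error in Proposition~\ref{prop:bias} is at most $\epsilon/2$ when $\Tr[\rho H^n]\le E$. Note that $E\le M^n$.

A protocol \emph{predicts} $O_1,\dots,O_L$ if, for every $\rho\in\mathcal S(E)$, with probability at least $1-\delta$ it estimates all $L$ expected values to within $\epsilon$. A \emph{Gaussian protocol} measures $N$ copies one at a time. On each copy it may use Gaussian ancillas, Gaussian unitaries on all modes, homodyne detection and feed-forward. Its choices may depend on the observables and on all earlier outcomes, and its classical processing is arbitrary.

\subsection{CV classical shadows via tapped homodyne detection}

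\begin{thm}[Optimal Gaussian shadows]\label{thm:G}
\leavevmode
\begin{enumerate}
\item[(i)] If $N\ge C\epsilon^{-2}V_{\rm G}\log(L/\delta)$, then protocol (b), with the estimates $\Tr[O_j\sigma^{(N)}_{A_j}]$, predicts any $L$ admissible observables $O_j$ on regions $A_j$.
\item[(ii)] If $\epsilon\le\epsilon_0$ and $m\ge rL$, there are $L$ admissible observables such that every Gaussian protocol that predicts them has $N\ge c\,\epsilon^{-2}V_{\rm G}\log(L/\delta)$.
\end{enumerate}
\end{thm}

\subsection{CV classical shadows via homodyne detection}

\begin{thm}[The cost of randomised homodyning]\label{thm:hom}
\leavevmode
\begin{enumerate}
\item[(i)] If $N\ge C\epsilon^{-2}V_{\rm hom}\log(L/\delta)$, then protocol (a), with the estimates $\Tr[O_j\sigma^{(N)}_{A_j}]$, predicts any $L$ admissible observables.
\item[(ii)] If $\epsilon\le\epsilon_0$ and $m\ge rL$, there are $L$ admissible observables that no processing of the data from (a) predicts unless $N\ge c\,\epsilon^{-2}V_{\rm hom}\log(L/\delta)$.
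\end{enumerate}
\end{thm}

Since $E\le\Lambda^{n-\alpha}$, we have $V_{\rm hom}\le2V_{\rm G}$ whenever $r\le4n+6\alpha$. In that range the original measurement is optimal jointly in $E$ and $\epsilon$. For fixed $E$ and $\epsilon\to0$, it is optimal exactly when $r\le10n$. For $r>10n$ the taps save a power of $1/\epsilon$.

\subsection{All reduced states}

\begin{thm}\label{thm:marg}
Let $V=V_{\rm hom}$ for protocol (a) and $V=V_{\rm G}$ for protocol (b). If $\rho\in\mathcal S(E)$ and
\[
N\ge C\epsilon^{-2}\Big(\Lambda^{2\alpha+3r}\log^4(2\Lambda)+V\log(m/\delta)\Big),
\]
then $\max_{|A|=r}\|\sigma_A^{(N)}-\rho_A\|_1^{(\alpha)}\le\epsilon$ with probability at least $1-\delta$. Conversely, for $\epsilon\le\epsilon_0$ this guarantee requires $N\ge c\,\epsilon^{-2}V\log(m/\delta)$, with $V=V_{\rm G}$ for any Gaussian protocol and $V=V_{\rm hom}$ for any processing of the data from (a).
\end{thm}

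We make no optimality claim for the first term in Theorem~\ref{thm:marg}. Our lower bounds do not cover measurements that are entangled across copies.

\section{Notation and basic notions}

\subsection{Operators and norms}

Schatten norms are written $\|\cdot\|_p$ and function norms $\|\cdot\|_{L^p}$. For integers $1\le a\le b$, let $\MM_{a,b}$ be the space of one-mode operators with $B=\Pi_aB\Pi_b$. An $r$-mode operator with $B=\Pi_aB\Pi_b$ belongs to $\MM_{a,b}^{\otimes r}$, and every element of that space has rank at most $a^r$.

We pass from one mode to $r$ modes by \emph{tensorisation}: if $0\le\mathfrak q_j\le\mathfrak q_j'$ are Hermitian forms on finite-dimensional spaces, then $\bigotimes_j\mathfrak q_j\le\bigotimes_j\mathfrak q_j'$.

\subsection{Continuous variable quantum systems}\label{sec:cv}

On one mode, $[X,P]=i$ and $X_\theta=e^{i\theta\hN}Xe^{-i\theta\hN}=X\cos\theta+P\sin\theta$. The Fock state $\ket k$ has wave function $h_k$. A monomial of degree $j\le3$ in $X,P$ maps $\ran\Pi_a$ into $\ran\Pi_{a+j}$ with norm $\lesssim a^{j/2}$. Applying $|\phi(x)|^2\le\|\phi\|\|\phi'\|$ to the $j$-th derivatives of unit vectors in $\ran\Pi_a$ gives
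\begin{equation}\label{eq:herm}
\sup_x\sum_{k<a}|h_k^{(j)}(x)|^2\lesssim a^{j+1/2},\qquad j=0,1,2.
\end{equation}
We also need Mehler's formula~\cite{Fol}: for complex $|s|<1$,
\begin{equation}\label{eq:mehler}
\sum_ks^kh_k(x)h_k(x')=\frac{1}{\sqrt{\pi(1-s^2)}}\exp\Big(-\frac{1-s}{1+s}\frac{(x+x')^2}4-\frac{1+s}{1-s}\frac{(x-x')^2}4\Big).
\end{equation}

A homodyne record is a point $z=(x,\theta)\in\R\times\R/2\pi\mathbb Z$, and $dz=dx\,d\theta/2\pi$. Put $(T\psi)(z)=(e^{-i\theta\hN}\psi)(x)$. Define $p_B=T\phi\,\overline{T\psi}$ for $B=\ket\phi\!\bra\psi$, and extend this linearly to trace class operators. Then $p_\rho$ is the density of the record in the state $\rho$. With $\chi_B(u)=\Tr[Be^{i(u_1X+u_2P)}]$ and $e_\theta=(\cos\theta,\sin\theta)$,
\begin{equation}\label{eq:slice}
\int p_B(x,\theta)e^{i\xi x}dx=\chi_B(\xi e_\theta),\qquad
\Tr[B^\dag B']=\int\overline{\chi_B}\,\chi_{B'}\frac{d^2u}{2\pi}.
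\end{equation}
If $\chi_B$ is a Schwartz function, we call $B$ a Schwartz operator. Its pattern function is
\begin{equation}\label{eq:pattern}
f_B(z)=\frac12\int|\xi|\,\chi_B(\xi e_\theta)e^{-i\xi x}d\xi=\pi|\partial_x|\,p_B(z).
\end{equation}
Polar coordinates and \eqref{eq:slice} give
\begin{equation}\label{eq:unbiased}
\int f_B\,p_\rho\,dz=\Tr[B\rho],\qquad
\|f_B\|_{L^2}^2=\frac12\int|u|\,|\chi_B(u)|^2d^2u .
\end{equation}
On several modes, the maps $T$, $B\mapsto p_B$ and $B\mapsto f_B$ are tensor products of the one-mode maps, and the first identity in \eqref{eq:unbiased} still holds. We have $f_{B^\dag}=\overline{f_B}$ and $f_{\kb0}(z)=f_0(x)$. The snapshot of a record $z$ is defined by $\Tr[B\hat\rho]=f_B(z)$ for all finite Fock matrices $B$.

For the lower bounds, we call a POVM \emph{Gaussian} if all its effects lie in the weak-$*$ closed convex cone generated by the pure Gaussian states. This covers every measurement allowed in a Gaussian protocol. Indeed, the fine-grained effects of such a measurement are multiples of pure Gaussian states or infinitely squeezed limits of these~\cite[Sec.~III]{SW}.

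\subsection{Concentration inequalities}

\begin{lemma}[Bousquet's inequality~\cite{Bou}]\label{lem:bous}
Let $\zeta_1,\dots,\zeta_N$ be i.i.d., and let $\mathcal F$ be a countable family of real functions with $\EE f=0$, $\EE f^2\le V$ and $|f|\le R$. Put $Z=\sup_{f\in\mathcal F}\frac1N\sum_if(\zeta_i)$. For every $s>0$, with probability at least $1-e^{-s}$,
\[
Z\le2\,\EE Z+\sqrt{2Vs/N}+4Rs/(3N).
\]
\end{lemma}

For a single function $\EE Z=0$, and this is Bernstein's inequality.

\section{Fluctuations of a CV classical shadow}

We begin with bounds that do not involve the state.

\begin{lemma}\label{lem:basic}
For $B\in\MM_{a,b}^{\otimes r}$,
\begin{equation}\label{eq:basic}
\|f_B\|_{L^\infty}\lesssim(a^{1/4}b^{3/4})^r\|B\|_\infty,\qquad
\|f_B\|_{L^2}^2\lesssim b^{r/2}\|B\|_2^2 .
\end{equation}
Moreover, every one-mode Schwartz operator with $Y=Y\Pi_b$ satisfies
\begin{equation}\label{eq:Y}
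\|f_Y\|_{L^2}^2\lesssim\sqrt b\,\|Y\|_2^2+\frac{\|XY\|_2^2+\|PY\|_2^2}{\sqrt b},\qquad
\sup_\theta\int|p_Y|^2dx\lesssim\sqrt b\,\|Y\|_2^2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $r=1$. Since $p_B=\sum_{k<a,\,l<b}B_{kl}e^{-i(k-l)\theta}h_kh_l$, the bound \eqref{eq:herm} gives $|p_B|\lesssim(ab)^{1/4}\|B\|_\infty$ and $|\partial_x^2p_B|\lesssim b\,(ab)^{1/4}\|B\|_\infty$. Split the integral
\[
\pi|\partial_x|p(x)=\int_0^\infty\frac{2p(x)-p(x+y)-p(x-y)}{y^2}\,dy
\]
at $y=b^{-1/2}$ to obtain the first bound in \eqref{eq:basic}. By duality it says that
\begin{equation}\label{eq:F}
\|\Pi_b\hat\rho\,\Pi_a\|_1\lesssim a^{1/4}b^{3/4}
\end{equation}
for every record. The trace norm is multiplicative, so the case of general $r$ follows.

Up to signs, $u_1\chi_Y$ and $u_2\chi_Y$ are the characteristic functions of $[P,Y]$ and $[X,Y]$. Also $\|YX\|_2,\|YP\|_2\lesssim\sqrt b\,\|Y\|_2$. Inserting $2|u|\le\sqrt b+|u|^2/\sqrt b$ into \eqref{eq:unbiased} proves the first bound in \eqref{eq:Y}. Taking $Y=B$ and tensorising gives the second bound in \eqref{eq:basic}. Finally, $p_Y=\sum_{k<b}T(Y\ket k)\,\overline{T\ket k}$, so the last claim follows from the Cauchy--Schwarz inequality and \eqref{eq:herm}.
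\end{proof}

The next lemma limits how much of $|f_B|^2$ can sit in a small set of records. For $z'=(x',\theta')$ let
\[
\mathcal B_K(z',t)=\big\{(x,\theta):\ |\theta-\theta'|\le t,\ \ |x-x'\cos(\theta-\theta')|\le\sqrt K\,t\big\}.
\]
We state the bound as an inequality between Hermitian forms, so that it can be tensorised.

\begin{lemma}[Localisation]\label{lem:local}
Let $1\le a\le b$, $K\ge a$ and $t\ge1/K$. For every $z'$ there is an operator $W\ge0$ on $\ran\Pi_a$ such that
\[
\int_{\mathcal B_K(z',t)}|f_B|^2dz\le\Tr[B^\dag WB]\quad\text{for all }B\in\MM_{a,b},\qquad
\Tr W\lesssim\sqrt{ab}\,\min\{\sqrt a,\sqrt K\,t\}.
\]
\end{lemma}

\begin{lemma}[Strichartz's inequality]\label{lem:str}
On any number of modes, $\|T\psi\|_{L^6}\le\|\psi\|$.
\end{lemma}

The proofs are in Appendices~\ref{app:local} and~\ref{app:str}. Define the bounded operator $\Gamma_B\ge0$ by $\Tr[\rho\,\Gamma_B]=\int|f_B|^2p_\rho\,dz$. Our central estimate is the following.

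\begin{prop}\label{prop:second}
Let $B\in\MM_{a,b}^{\otimes r}$ with $\|B\|_\infty\le1$. Then
\begin{equation}\label{eq:global}
\|\Gamma_B\|_\infty\lesssim(ab)^{5r/6}.
\end{equation}
If $K_1,\dots,K_r\ge a$ and $\psi$ is a unit vector in $\bigotimes_j\ran\Pi_{K_j}$, then
\begin{equation}\label{eq:energy}
\braket{\psi|\Gamma_B|\psi}\lesssim\prod_{j=1}^ra^{3/4}b^{1/2}K_j^{1/4}.
\end{equation}
\end{prop}

\begin{proof}
For any unit vector $\psi$,
\[
\int|f_B|^2|T\psi|^2dz\overset{\rm(i)}{\le}\big(\|f_B\|_{L^\infty}\|f_B\|_{L^2}^2\big)^{2/3}\overset{\rm(ii)}{\lesssim}\big(a^{1/4}b^{3/4}\cdot ab^{1/2}\big)^{2r/3}=(ab)^{5r/6}.
\]
Step (i) is H\"older's inequality with Lemma~\ref{lem:str}. Step (ii) uses \eqref{eq:basic} and $\|B\|_2^2\le a^r$. This proves \eqref{eq:global}.

For \eqref{eq:energy}, consider first one mode and put $q=e^{-1/K}$. The kernel $G_K(z,z')$ of $Tq^{\hN}T^\dag$ is \eqref{eq:mehler} with $s=qe^{-i\phi}$ and $\phi=\theta-\theta'$. Suppose that $|\phi|\le\pi/2$. Then
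\[
1\le|1+s|\le2,\qquad d:=|1-s|\asymp K^{-1}+|\phi|,\qquad
\operatorname{Re}\frac{1\mp s}{1\pm s}=\frac{1-q^2}{|1\pm s|^2},\qquad1-q^2\asymp K^{-1}.
\]
The number $y=x-x'\cos\phi=(x-x')\cos^2\frac\phi2+(x+x')\sin^2\frac\phi2$ satisfies $y^2\lesssim(x-x')^2+d^2(x+x')^2$. Hence
\[
|G_K(z,z')|\lesssim d^{-1/2}e^{-cy^2/(Kd^2)}\lesssim\big(K^{-1}+|\phi|+|y|/\sqrt K\big)^{-1/2}.
\]
The kernel is unchanged when $z'$ is replaced by $z''=(-x',\theta'+\pi)$, which covers the remaining angles. So for all $z$,
\[
|G_K(z,z')|\lesssim\sum_{t\in\{1/K,\,2/K,\,4/K,\dots\}}t^{-1/2}\big(1_{\mathcal B_K(z',t)}(z)+1_{\mathcal B_K(z'',t)}(z)\big).
\]
By Lemma~\ref{lem:local} there is $W_{z'}\ge0$ with $\int|G_K(z,z')||f_B(z)|^2dz\le\Tr[B^\dag W_{z'}B]$ for all $B\in\MM_{a,b}$, and
\begin{equation}\label{eq:W}
\Tr W_{z'}\lesssim\sqrt{ab}\sum_tt^{-1/2}\min\{\sqrt a,\sqrt K\,t\}\lesssim a^{3/4}b^{1/2}K^{1/4}.
\end{equation}
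The last step holds because the terms decay geometrically on both sides of $t=\sqrt{a/K}$.

On $r$ modes, let $J=\bigotimes_je^{-\hN_j/(2K_j)}$ and $G=\bigotimes_jG_{K_j}$. We have $\psi=J\psi'$ with $\|\psi'\|^2\le e^r$. Regarding $f_B$ as a multiplication operator,
\begin{align*}
e^{-r}\braket{\psi|\Gamma_B|\psi}&\le\|f_BTJ\|_\infty^2=\|f_B\,TJ^2T^\dag\,\overline{f_B}\|_\infty
\overset{\rm(iii)}{\le}\sup_{z'}\int|G(z,z')|\,|f_B(z)|^2dz\\
&\overset{\rm(iv)}{\le}\sup_{z'}\Tr\Big[B^\dag\Big(\bigotimes_jW_{z_j'}\Big)B\Big]\le\sup_{z'}\prod_j\Tr W_{z_j'}.
\end{align*}
Step (iii) is Schur's test. It follows from the symmetry of $|G|$ and the inequality
\[
2|g(z)f_B(z)f_B(z')g(z')|\le|f_B(z)|^2|g(z')|^2+|f_B(z')|^2|g(z)|^2
\]
for $g\in L^2$. Step (iv) is tensorisation. Now \eqref{eq:W} gives \eqref{eq:energy}.
\end{proof}

\subsection{Finite moments assumption}

\begin{proof}[Proof of Proposition~\ref{prop:bias}]
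Let $\varepsilon_a=\Tr[\rho H^nQ_a]$. Then $\|H^{\alpha/2}Q_a\rho^{1/2}\|_2^2\le(a/2)^{\alpha-n}\varepsilon_a$, so
\[
\|Q_a\rho\,Q_b\|_1^{(\alpha)}\le(ab/4)^{-(n-\alpha)/2}\sqrt{\varepsilon_a\varepsilon_b}.
\]
For each integer $s$, the Cauchy--Schwarz inequality gives $\sum_{ab=2^s}\sqrt{\varepsilon_a\varepsilon_b}\le\Tr[\rho H^n]$. It remains to sum a geometric series over $2^s>M^2$.
\end{proof}

\section{Homodyne and tapped homodyne shadow tomography}

Fix $\rho\in\mathcal S(E)$ and an admissible $O$ on $A$. In this section $b$ ranges over $\{M,2M,\dots,M^2\}$, and
\[
a=M^2/b,\qquad v=M/b=a/M\le1 .
\]
Write $\cT_{M,b}(O)=O_b+O_b^\dag$, where $O_M=\frac12\Pi_MO\Pi_M$ and $O_b=\Pi_aOQ_b$ for $b>M$. Then $O_b=\Pi_aO_b\Pi_b$ and $\|O_b\|_\infty\le(ab)^{\alpha/2}=M^\alpha$. We also merge the low energy shells, setting $Q'_M=\Pi_M$ and $Q_K'=Q_K$ for $K\in\{2M,4M,\dots\}$.

For each protocol, with the corresponding $V$ from \eqref{eq:V}, we shall prove
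\begin{equation}\label{eq:three}
\EE\hat\sigma_A=\cT_M(\rho_A),\qquad
|\Tr[O\hat\sigma_A]|\lesssim M^{\alpha+3r/2},\qquad
\EE\big(\Tr[O\hat\sigma_A]\big)^2\lesssim V .
\end{equation}
This implies part (i) of Theorems~\ref{thm:G} and~\ref{thm:hom}. Indeed, the bias is at most $\epsilon/2$ by the choice of $M$. Since $M^{\alpha+3r/2}\lesssim V$ and $\epsilon\le1$, Bernstein's inequality bounds the probability of a deviation larger than $\epsilon/2$ by $2e^{-cN\epsilon^2/V}$. A union bound over the $L$ observables finishes the argument.

\subsection{Local homodyne detection}

\begin{proof}[Proof of \eqref{eq:three} for protocol (a)]
We have $\Tr[O\hat\sigma_A]=2\operatorname{Re}\sum_bf_{O_b}$. The mean is given by \eqref{eq:unbiased}. By \eqref{eq:basic},
\begin{equation}\label{eq:supb}
|f_{O_b}|\lesssim M^\alpha(a^{1/4}b^{3/4})^r=M^{\alpha+3r/2}a^{-r/2},
\end{equation}
and summing over $b$ gives the second claim.

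Let $\Gamma=\Gamma_{O_b}$. Shift all $r$ phases by a common angle. As a function of that angle, $|f_{O_b}|^2$ is a trigonometric polynomial of degree less than $2b$. So $\Gamma$ does not connect Fock states whose total photon numbers differ by $2b$ or more. In particular $Q_K'\Gamma Q_{K'}'=0$ when $K'\ge\max\{4K,8b\}$. Each shell is therefore coupled to at most $6+\log_2(1/v)$ shells, and the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:band}
\Tr[\rho_A\Gamma]\le\big(6+\log_2(1/v)\big)\sum_K\|Q_K'\Gamma Q_K'\|_\infty\Tr[\rho_AQ_K'].
\end{equation}
Since $K\ge M\ge a$, the two bounds of Proposition~\ref{prop:second} combine to
\[
\|Q_K'\Gamma Q_K'\|_\infty\lesssim M^{2\alpha+5r/3}\min\{vKM^{-5/3},1\}^{r/4}.
\]
Let $\kappa=\min\{n,r/4\}$. The term $K=M$ of the sum in \eqref{eq:band} is $\lesssim v^\kappa M^{2\alpha+3r/2}$. For the other terms, use $\min\{x,1\}^{r/4}\le x^\kappa$ and $\sum_{K>M}K^\kappa\Tr[\rho_AQ_K]\le2^nEM^{\kappa-n}$. Their total is
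\[
\lesssim v^\kappa M^{2\alpha}\,E\,M^{5(r-\kappa)/3+\kappa-n}.
\]
If $\kappa=n$, this equals $v^\kappa M^{2\alpha+3r/2}EM^{(r-10n)/6}$. If $\kappa=r/4$, it equals $v^\kappa M^{2\alpha+3r/2}EM^{-n}$, and $EM^{-n}\le1$. In both cases
\[
\EE|f_{O_b}|^2\lesssim\big(6+\log_2(1/v)\big)v^\kappa\,V_{\rm hom}.
\]
The square roots of these bounds are summable over $v=1,\frac12,\frac14,\dots$, so Minkowski's inequality proves the third claim.
\end{proof}

\subsection{Local tapped homodyne detection}

In \eqref{eq:energy}, the second moment grows like $K^{1/4}$ per mode. We now show that beyond $K=b$ the tap contributes a factor $(b/K)^{1/2}$, which reverses this growth.

\begin{lemma}\label{lem:tap}
The function $f_0$ is bounded, and $\Gamma_{\kb0}=\sum_ic_i\kb i$ with $0\le c_i\lesssim(1+i)^{-1/2}$.
\end{lemma}

\begin{proof}
One integration by parts gives $f_0(x)^2\lesssim(1+x^2)^{-1}$. Averaging over the phase makes $\Gamma_{\kb0}$ diagonal, with $c_i=\int f_0^2h_i^2dx$. The function $S=h_i'^2+(2i+1-x^2)h_i^2$ has derivative $-2xh_i^2$, so $S\le S(0)$. Moreover $S(0)\lesssim\sqrt{1+i}$, because $h_{2k}(0)^2=\pi^{-1/2}4^{-k}\binom{2k}k$, $h_{2k+1}(0)=0$ and $h_i'(0)^2=2i\,h_{i-1}(0)^2$. Thus $h_i^2\lesssim(1+i)^{-1/2}$ where $x^2\le i$. Where $x^2>i$ we have $f_0^2\lesssim(1+i)^{-1}$. Integrating over the two regions proves the claim.
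\end{proof}

\begin{proof}[Proof of \eqref{eq:three} for protocol (b)]
On each mode the beam splitter acts as the isometry
\[
\ket k\mapsto\sum_i\Big(\tbinom ki\eta_b^{k-i}b^{-i}\Big)^{1/2}\ket{k-i}\ket i .
\]
Let $U$ be its $r$-fold tensor power, so that $(I\otimes\bra0)U=\eta_b^{\hN/2}$. Put $\widetilde O_b=\eta_b^{-\hN/2}O_b\,\eta_b^{-\hN/2}$. It lies in $\MM_{a,b}^{\otimes r}$ and has norm at most $eM^\alpha$. Given the level $b$,
\[
\Tr[O\hat\sigma_A]=2w_b^{-1}\operatorname{Re}f_{\widetilde O_b\otimes\kb0},
\]
evaluated at a homodyne record of $U\rho_AU^\dag$. By \eqref{eq:unbiased}, its conditional mean is $w_b^{-1}\Tr[\cT_{M,b}(O)\rho_A]$. Averaging over $b$ proves the first claim. By \eqref{eq:wb},
\begin{equation}\label{eq:winv}
w_b^{-1}\le4\big(1+\log_2\min\{1/v,a\}\big)^2 .
\end{equation}
So $w_b^{-1}a^{-r/2}\lesssim1$, and the second claim follows as in \eqref{eq:supb}.

For the second moment we have
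\begin{equation}\label{eq:tapvar}
\EE\big(\Tr[O\hat\sigma_A]\big)^2\le4\sum_bw_b^{-1}\Tr[\omega_b\Gamma_{\widetilde O_b}],\qquad
\omega_b=\Tr_{\rm taps}\big[(I\otimes\Gamma_{\kb0}^{\otimes r})U\rho_AU^\dag\big]\ge0 .
\end{equation}
For $\mathbf K\in\{M,2M,4M,\dots\}^r$, let $Q'_{\mathbf K}=\bigotimes_jQ'_{K_j}$ be the product of one-mode shells. Draw $(k_1,\dots,k_r)$ from the photon number distribution of $\rho_A$, and then draw independent variables $i_j\sim{\rm Bin}(k_j,1/b)$. Then $\Tr[\omega_bQ'_{\mathbf K}]$ is the expectation of $\prod_jc_{i_j}$ times the indicator that each $\ket{k_j-i_j}$ lies in $\ran Q'_{K_j}$.

This event forces $k_j+1>K_j/2$ for every $j$ with $K_j>M$. By Markov's inequality and $E\le M^n$, the latter condition has probability at most $(2M/\max_jK_j)^n$. By Lemma~\ref{lem:tap} and Jensen's inequality,
\[
\EE[c_{i_j}\mid k_j]\lesssim\big(\EE[(1+i_j)^{-1}\mid k_j]\big)^{1/2}\le\min\{1,\,b/(k_j+1)\}^{1/2}.
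\]
With $\kappa'=\min\{n/r,1/8\}$ we conclude that
\begin{equation}\label{eq:filtered}
\Tr[\omega_bQ'_{\mathbf K}]\lesssim\prod_j(M/K_j)^{\kappa'}\min\{1,b/K_j\}^{1/2}.
\end{equation}
Therefore
\begin{align*}
\Tr[\omega_b\Gamma_{\widetilde O_b}]^{1/2}
&\overset{\rm(i)}{\le}\sum_{\mathbf K}\|Q'_{\mathbf K}\Gamma_{\widetilde O_b}Q'_{\mathbf K}\|_\infty^{1/2}\,\Tr[\omega_bQ'_{\mathbf K}]^{1/2}\\
&\overset{\rm(ii)}{\lesssim}M^\alpha\Big(\sum_{K}\big[a^{3/4}b^{1/2}K^{1/4}(M/K)^{\kappa'}\min\{1,b/K\}^{1/2}\big]^{1/2}\Big)^r\\
&\overset{\rm(iii)}{\lesssim}M^\alpha\big((ab)^{3/4}v^{\kappa'}\big)^{r/2}.
\end{align*}
Step (i) is the triangle inequality for $\|\Gamma_{\widetilde O_b}^{1/2}\omega_b^{1/2}\|_2$. Step (ii) combines \eqref{eq:energy} and \eqref{eq:filtered}. In (iii), the terms decay geometrically on both sides of $K=b$.

Since $ab=M^2$, we obtain $\Tr[\omega_b\Gamma_{\widetilde O_b}]\lesssim v^{\kappa'r}V_{\rm G}$. By \eqref{eq:winv}, the sum in \eqref{eq:tapvar} is $\lesssim V_{\rm G}$.
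\end{proof}

\subsection{Reduced states}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:marg}]
Let $Z_A=\|\sigma_A^{(N)}-\cT_M(\rho_A)\|_1^{(\alpha)}$. Split $H^{\alpha/2}\hat\sigma_AH^{\alpha/2}$ into the rectangular blocks of \eqref{eq:trunc}. In protocol (a), \eqref{eq:F} bounds the Hilbert--Schmidt norm of a block of level $b$ by $CM^\alpha(a^{1/4}b^{3/4})^r$. In protocol (b), the block vanishes except with probability $w_b$, and is then at most $Cw_b^{-1}$ times this bound. In both cases its mean square norm is $\lesssim w_b^{-1}M^{2\alpha}(a^{1/2}b^{3/2})^r$.

On each block $\|\cdot\|_1\le a^{r/2}\|\cdot\|_2$. Independence of the rounds now gives
\[
\EE Z_A\lesssim\sum_b(Nw_b)^{-1/2}M^\alpha(ab)^{3r/4}\lesssim N^{-1/2}M^{\alpha+3r/2}\log^2M .
\]
By duality, $Z_A$ is the supremum of $\Tr[O(\sigma_A^{(N)}-\EE\hat\sigma_A)]$ over a countable dense set of admissible $O$ supported on $\ran\Pi_{M^2}$. Apply Lemma~\ref{lem:bous} with \eqref{eq:three} and $s=\log(m^r/\delta)$. For the stated $N$, it gives $Z_A\le\epsilon/2$ with probability at least $1-\delta m^{-r}$. A union bound over $A$ and Proposition~\ref{prop:bias} complete the proof.
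\end{proof}

\subsection{Comparison to related work}

The homodyne theorem of~\cite{BDLR} uses a square cutoff $M_0\asymp\Lambda^2$. It requires of order $\epsilon^{-2}M_0^{2r}\Sigma^2\log(LM_0^r/\delta)$ samples, where $\Sigma$ bounds the operator norm of a weighted snapshot. The estimates of~\cite{AGG,Gan} allow $\Sigma^2\lesssim M_0^{2\alpha+7r/3}$, so the resulting power of $\Lambda$ is $4\alpha+26r/3$. Theorem~\ref{thm:G} replaces it by the optimal power $2\alpha+3r/2$.

In the truncated model of~\cite{Gan,YSZ}, the state has fewer than $d$ photons per mode. Taking $a=b=K_j=d$ in \eqref{eq:energy} bounds the variance of the usual homodyne estimator by $Cd^{3r/2}\|O\|_\infty^2$, however entangled the state is.

Heterodyne detection has no polynomial bound of this kind. For coherent states of real amplitude $\pm\beta$, the two states $(\ket\beta\pm i\ket{-\beta})/\sqrt2$ have overlap of modulus $e^{-2\beta^2}$. Their heterodyne distributions differ in total variation by at most
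\[
\int|\braket{\gamma|\beta}\braket{-\beta|\gamma}|\,\frac{d^2\gamma}\pi=e^{-\beta^2}.
\]
For large $E$, both lie in $\mathcal S(E)$ with $\beta^2\asymp E^{1/n}$. So $\exp(cE^{1/n})$ samples are needed already for $\alpha=0$ and $\epsilon=1/2$. In particular, the explicit heterodyne bound in~\cite[Sec.~V-B]{BDLR} cannot be polynomial in $E$, contrary to its summary in Section~II-B of that paper.

\section{Lower bounds}

We use a standard reduction to hypothesis testing. Let $m\ge rL$ and fix disjoint regions $A_1,\dots,A_L$ of size $r$. Given $r$-mode states $\rho_0$ and $\rho_1$, let $\rho^{(0)}$ be the product state with $\rho_0$ on every region and the vacuum elsewhere. Let $\rho^{(j)}$ be the same state with $\rho_1$ on $A_j$. Given an $r$-mode observable $O$, let $O_j$ be its copy on $A_j$.

\begin{lemma}\label{lem:test}
Suppose that $O$ is admissible and
\begin{equation}\label{eq:hyp}
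\Tr[\rho_iH^n(I-\Pi_1)]\le\frac{E}{2r^{n+1}}\quad(i=0,1),\qquad\Tr[O(\rho_1-\rho_0)]>2\epsilon .
\end{equation}
Suppose also that, for every allowed single-copy measurement and every $j$, the $\chi^2$-divergence of the outcome law under $\rho^{(j)}$ from that under $\rho^{(0)}$ is at most $\varkappa$. Then predicting $O_1,\dots,O_L$ requires $N\ge\log(L/\delta)/(4\varkappa)$, even adaptively.
\end{lemma}

\begin{proof}
A set $A$ of at most $r$ modes meets at most $r$ regions. On the support of our states,
\[
H_A^n\le I+r^n\sum_{j:\,A_j\cap A\ne\emptyset}\big(H^n(I-\Pi_1)\big)_{A_j}.
\]
The expected value of the right-hand side is at most $1+E/2\le E$, so every $\rho^{(j)}$ lies in $\mathcal S(E)$.

Let $\PP_j$ be the law of the whole transcript under $\rho^{(j)}$. Relative entropy is bounded by the $\chi^2$-divergence, so the chain rule gives $D(\PP_j\|\PP_0)\le N\varkappa$. Let $F_j$ be the event that all the estimates are correct for $\rho^{(j)}$. The events $F_0,\dots,F_L$ are disjoint, and $\PP_j(F_j)\ge1-\delta$. Hence $\PP_0(F_j)\le\delta/L$ for some $j\ge1$. By data processing and $\delta\le1/4$,
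\[
N\varkappa\ge(1-\delta)\log(L/\delta)-\log2\ge\tfrac14\log(L/\delta).\qedhere
\]
\end{proof}

Both constructions below have a large parameter $\nu$ and weights $\lambda,\lambda'\in(0,1/4]$. They satisfy
\begin{equation}\label{eq:constr}
\Tr[\rho_iH^n(I-\Pi_1)]\lesssim\lambda\nu^n+\lambda'\nu^{5n/3},\qquad
\Tr[O(\rho_1-\rho_0)]\ge c_1\lambda\nu^\alpha .
\end{equation}
We choose
\begin{equation}\label{eq:param}
\nu=c_2\Lambda,\qquad\lambda=\frac{3\epsilon}{c_1\nu^\alpha},\qquad\lambda'=c_2E\nu^{-5n/3}.
\end{equation}
Then $\lambda\nu^n=3c_1^{-1}c_2^{n-\alpha}E$, so \eqref{eq:hyp} holds if $c_2$ is small. We have $\Lambda\ge\epsilon^{-1/(n-\alpha)}$ and $E\Lambda^{-n}\le\epsilon$. So for $\epsilon\le\epsilon_0$, the parameter $\nu$ is as large as needed and $\lambda,\lambda'\le1/4$, uniformly in $E$.

\subsection{Adaptive Gaussian measurements}

Let $q=(\nu-1)/(\nu+1)$. Let $\tau=(1-q)^rq^{\hN}$ be the thermal state on $r$ modes, and put $\omega=\nu^r(-1)^{\hN}\tau$. The operator $\omega$ has trace one and is not positive. To a Gaussian measurement, however, it looks like a state dominated by a multiple of the vacuum.

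\begin{lemma}\label{lem:dom}
Let $\sigma$ be a mixture of coherent states on $m-r$ modes. Every effect $F$ of a Gaussian POVM on $m$ modes satisfies
\[
0\le\Tr[F(\omega\otimes\sigma)]\le\nu^{r/2}\Tr[F(\kb0\otimes\sigma)].
\]
\end{lemma}

\begin{proof}
By linearity and continuity we may assume that $F$ is a pure Gaussian state and that $\sigma$ is coherent. Their partial inner product is a non-negative multiple of a pure Gaussian state $\phi$ on $r$ modes. Write $\chi_\phi(u)=e^{iy\cdot u-u\cdot\Sigma u/4}$. The eigenvalues of $\Sigma$ come in pairs $t_j,1/t_j$.

For real $|s|<1$, the operator $(1-s)^rs^{\hN}$ has characteristic function $\exp(-\frac{1+s}{1-s}|u|^2/4)$. Taking $s=-q$ gives $\chi_\omega(u)=e^{-|u|^2/(4\nu)}$. By Plancherel's theorem,
\[
\Tr[\phi\,\omega]=2^r\det(\Sigma+\nu^{-1}I)^{-1/2}\exp\big(-y\cdot(\Sigma+\nu^{-1}I)^{-1}y\big)>0 .
\]
The same formula with $\nu=1$ gives $\braket{0|\phi|0}$, and its exponential factor is at least as large. With $S_j=t_j+1/t_j$ we obtain
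\[
\Big(\frac{\Tr[\phi\,\omega]}{\braket{0|\phi|0}}\Big)^2\le\prod_{j=1}^r\frac{2+S_j}{1+\nu^{-2}+S_j/\nu}\le\nu^r,
\]
because $\nu+1/\nu\ge2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:G}(ii)]
Put $\gamma=\lambda\nu^{-r}/2$ and
\[
\rho_0=(1-\lambda)\kb0+\lambda\tau,\qquad\rho_1=(1-\gamma)\rho_0+\gamma\omega,\qquad O=H^\alpha(-1)^{\hN}.
\]
Since $\gamma|\omega|=\lambda\tau/2$, we have $0\le\rho_i\le\kb0+2\lambda\tau$. Also $|\Tr[O\rho_0]|\le\Tr[H^\alpha\tau]$, so
\[
\Tr[O(\rho_1-\rho_0)]\ge\tfrac\lambda2(1-\nu^{-r})\Tr[H^\alpha\tau].
\]
As $\Tr[H^s\tau]\asymp\nu^s$ for $s\in\{\alpha,n\}$, condition \eqref{eq:constr} holds.

Fix a Gaussian POVM, and let $\mathsf p_j$ be its outcome law under $\rho^{(j)}$. Outside $A_j$, the state is a mixture of coherent states. By Lemma~\ref{lem:dom}, $\mathsf p_j=(1-\gamma)\mathsf p_0+\gamma\mathsf q$ for a probability measure $\mathsf q\le2\nu^{r/2}\mathsf p_0$. Thus
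\[
\chi^2(\mathsf p_j\|\mathsf p_0)\le\gamma^2\int\frac{d\mathsf q}{d\mathsf p_0}\,d\mathsf q\le2\gamma^2\nu^{r/2}=\tfrac12\lambda^2\nu^{-3r/2}\lesssim\frac{\epsilon^2}{V_{\rm G}},
\]
by \eqref{eq:param}. Lemma~\ref{lem:test} gives the claim.
\end{proof}

\subsection{Homodyne detection with uniform phases}

Above, the perturbation was visible only for outcomes that the vacuum produces often. We now replace the vacuum by a squeezed state far from the origin, of energy $\nu^{5/3}$. The following lemma is proved in Appendix~\ref{app:mask}.

\begin{lemma}\label{lem:mask}
For all large $\nu$ there are an $r$-mode state $\mu$ and a traceless Hermitian trace class operator $D$ such that
\[
\|D\|_\infty\lesssim1,\quad\|D\|_1\gtrsim\nu^r,\quad\Tr[H^n|D|]\lesssim\nu^{n+r},\quad
\Tr[H^n\mu]\lesssim\nu^{5n/3},\quad\int\frac{p_D^2}{p_\mu}\,dz\lesssim\nu^{r/3}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:hom}(ii)]
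Define the states
\[
\rho_0=(1-\lambda-\lambda')\kb0+\lambda'\mu+\lambda\frac{|D|}{\|D\|_1},\qquad\rho_1=\rho_0+\lambda\frac D{\|D\|_1}.
\]
Let $Q=I-\Pi_{c\nu}$. The rank of $\Pi_{c\nu}$ is at most $(c\nu)^r$, so $\|D-QDQ\|_1\le2(c\nu)^r\|D\|_\infty\le\|D\|_1/2$ for small $c$. The observable $O=(c\nu)^\alpha\sgn(QDQ)$ is admissible, and $\Tr[OD]\ge(c\nu)^\alpha\|D\|_1/2$. With Lemma~\ref{lem:mask}, this gives \eqref{eq:constr}.

Under protocol (a) the records of different regions are independent. The relevant divergence is therefore
\[
\int\frac{(p_{\rho_1}-p_{\rho_0})^2}{p_{\rho_0}}\,dz\le\frac{\lambda^2}{\lambda'\|D\|_1^2}\int\frac{p_D^2}{p_\mu}\,dz
\lesssim\frac{\lambda^2}{\lambda'}\nu^{-5r/3}\lesssim\frac{\epsilon^2}{V_{\rm G}\,E\Lambda^{(r-10n)/6}}.
\]
Lemma~\ref{lem:test} gives the lower bound corresponding to the second term of $V_{\rm hom}$. Theorem~\ref{thm:G}(ii) gives the one corresponding to the first. We use whichever family of observables gives the larger bound.
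\end{proof}

Finally, estimates of all marginals to within $\epsilon$ in $\|\cdot\|_1^{(\alpha)}$ predict every admissible observable. Taking $L=\lfloor m/r\rfloor$ in Theorems~\ref{thm:G}(ii) and~\ref{thm:hom}(ii) proves the converse in Theorem~\ref{thm:marg}.

\appendices

\section{The localisation lemma}\label{app:local}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
Conjugation by $e^{i\theta'\hN}$ preserves $\MM_{a,b}$, so we may assume $\theta'=0$. Put $\ell=\sqrt K\,t$ and $\mathcal B=\mathcal B_K(z',t)$. If $\ell\ge\sqrt a$, then \eqref{eq:basic} allows $W=C\sqrt b\,\Pi_a$. Assume from now on that $\ell<\sqrt a$. Then $t<1$, and we need $\Tr W\lesssim\sqrt{ab}\,\ell$.

\emph{Case $t\le1/b$.} Let $F_z=\Pi_b\hat\rho\,\Pi_a$ for the record $z$. The polar decomposition and the Cauchy--Schwarz inequality give
\[
|f_B(z)|^2=|\Tr[BF_z]|^2\le\|F_z\|_1\Tr[B^\dag|F_z|B].
\]
Take $W=\int_{\mathcal B}\|F_z\|_1|F_z|\,dz$. By \eqref{eq:F}, $\Tr W\lesssim t\ell\,a^{1/2}b^{3/2}\le\sqrt{ab}\,\ell$.

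\emph{Case $t>1/b$.} Since $Kt\ge1$, we have $\ell^2\ge t\ge\max\{1/b,1/K\}$. Thus
\begin{equation}\label{eq:scales}
\max\{\sqrt a,\,1/\ell\}\le\min\{\sqrt b,\sqrt K\}.
\end{equation}
Let $g(x)=(1+i(x-x')/\ell)^{-1}$ and $Y=g(X)B$. This is a Schwartz operator with $Y=Y\Pi_b$, and $B=Y+i(X-x')Y/\ell$. We have $X\cos\theta=X_\theta-P\sin\theta$ and $p_{X_\theta Y}(x,\theta)=x\,p_Y(x,\theta)$. So for $|\theta|\le t$,
\[
p_B=\Big(1+\frac{i(x-x'\cos\theta)}{\ell\cos\theta}\Big)p_Y-\frac{i\tan\theta}\ell\,p_{PY}.
\]
Applying $\pi|\partial_x|$ gives
\[
f_B=\Big(1+\frac{i(x-x'\cos\theta)}{\ell\cos\theta}\Big)f_Y-\frac{i\tan\theta}\ell\,f_{PY}+\frac{i\pi}{\ell\cos\theta}\big[|\partial_x|,x\big]p_Y .
\]
On $\mathcal B$ the first coefficient is bounded, and the second is at most $2/\sqrt K$ in modulus. The commutator is a Fourier multiplier of modulus one, hence an isometry of $L^2(dx)$. Therefore
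\[
\int_{\mathcal B}|f_B|^2dz\lesssim\|f_Y\|_{L^2}^2+\frac1K\|f_{PY}\|_{L^2}^2+\frac t{\ell^2}\sup_\theta\int|p_Y|^2dx
\lesssim\sqrt b\sum_S\|S\,g(X)B\|_2^2 .
\]
The last step uses \eqref{eq:Y} and $t\le\ell^2$. The sum runs over the six products $S=S_1S_2$ with $S_1\in\{I,X/\sqrt b,P/\sqrt b\}$ and $S_2\in\{I,P/\sqrt K\}$. So we may take
\[
W=C\sqrt b\sum_S\big(Sg(X)\Pi_a\big)^\dag\big(Sg(X)\Pi_a\big).
\]
To bound its trace, move $g$ to the left using $[P,g(X)]=-ig'(X)$. Each derivative costs a factor $C/\ell$, because $|g^{(j)}|\le j!\,\ell^{-j}|g|$. Each remaining $X$ or $P$ acts next to $\Pi_a$ and costs $C\sqrt a$. By \eqref{eq:scales}, the normalisation of $S$ absorbs all these factors. Hence, by \eqref{eq:herm},
\[
\|Sg(X)\Pi_a\|_2^2\lesssim\|g(X)\Pi_{a+2}\|_2^2=\int|g|^2\sum_{k<a+2}h_k^2\,dx\lesssim\ell\sqrt a .
\]
This gives $\Tr W\lesssim\sqrt{ab}\,\ell$.
\end{proof}

\section{Strichartz's inequality for the oscillator}\label{app:str}

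Lemma~\ref{lem:str} is known. For completeness we give a proof, which uses the rotation idea of~\cite{HZ}.

\begin{proof}[Proof of Lemma~\ref{lem:str}]
Consider one mode. By density, assume that $\psi$ has a finite Fock expansion. Then $(T\psi)^3(x,\theta)=(e^{-i\theta\hN}\psi^{\otimes3})(x,x,x)$. Rotations of $\R^3$ commute with $\hN$, so this equals $(e^{-i\theta\hN}\Psi)(\sqrt3x,0,0)$ for some $\Psi$ with $\|\Psi\|=\|\psi\|^3$. The evolution in the first variable preserves the $L^2(dx)$ norm. Let $\mathsf E_k$ project onto $k$ photons in the other two variables. Parseval's identity in $\theta$ gives
\[
\|T\psi\|_{L^6}^6=\frac1{\sqrt3}\sum_k\int|(\mathsf E_k\Psi)(y,0,0)|^2dy\le\frac1{\sqrt3}\sup_k\mathsf E_k(0,0)\,\|\psi\|^6 ,
\]
where $\mathsf E_k(0,0)$ is the kernel at the origin. By \eqref{eq:mehler}, $\sum_ks^k\mathsf E_k(0,0)=1/(\pi(1-s^2))$, so the supremum is $1/\pi$. For several modes, apply the one-mode bound in each variable in turn, exchanging the $L^6$ and $L^2$ norms by Minkowski's integral inequality.
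\end{proof}

\section{A perturbation hidden by a distant squeezed state}\label{app:mask}

\begin{proof}[Proof of Lemma~\ref{lem:mask}]
Let $\beta=\nu^{1/6}$. Fix a non-zero real smooth function $\varphi$ supported in $[-1,1]$, and put $\hat\varphi(y)=\int\varphi(t)e^{ity}dt$. Define a one-mode operator by its kernel in the momentum representation:
\[
\Delta(p,p')=\xi\,\varphi\Big(\frac{\xi-\beta^3}\beta\Big)\varphi\Big(\frac\zeta{\beta^2}\Big),\qquad
\xi=p'-p,\qquad\zeta=\xi\Big(\frac{p+p'}2-\beta^5\Big)+\beta^8 .
\]
Set $D=\Delta^{\otimes r}+(\Delta^\dag)^{\otimes r}$.

\emph{Norms of $D$.} On the support of the kernel, $\xi\asymp\beta^3$. Since $\xi(p+p')/2=\zeta+\beta^5(\xi-\beta^3)$, we also have $|p|,|p'|\le3\beta^3$ there. The kernel is smooth, compactly supported and zero on the diagonal. So $\Delta$ is a Schwartz operator and $\Tr D=0$.

On the square $|p|,|p'|\le3\beta^3$, the derivatives $\partial_p\zeta=\beta^5-p$ and $\partial_{p'}\zeta=p'-\beta^5$ have modulus $\asymp\beta^5$. Every horizontal or vertical section of the support thus has length $\lesssim\beta^{-3}$. As the kernel is $\lesssim\beta^3$, Schur's test gives $\|\Delta\|_\infty\lesssim1$.

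From $dp\,dp'=d\xi\,d\zeta/\xi$ we see that the support has area $\lesssim1$ and that $\|\Delta\|_2^2\asymp\beta^6=\nu$. The kernels of $\Delta$ and $\Delta^\dag$ have disjoint supports. Hence $\|D\|_\infty\lesssim1$, $\|D\|_2^2\asymp\nu^r$, and $\|D\|_1\ge\|D\|_2^2/\|D\|_\infty\gtrsim\nu^r$.

Each differentiation of the kernel, and each multiplication by $p$ or $p'$, costs a factor $\lesssim\beta^3=\sqrt\nu$. With $J=I+H/\nu$ and $k=\lceil n\rceil+r$, it follows that $\|J^kD\|_2\lesssim\nu^{r/2}$. Also $\|J^{-r}\|_2^2\le\big(\sum_{i\ge1}(1+i/\nu)^{-2}\big)^r\le\nu^r$. Therefore
\[
\Tr[H^n|D|]\le\nu^n\|J^{-r}\|_2\,\|J^k|D|\|_2=\nu^n\|J^{-r}\|_2\,\|J^kD\|_2\lesssim\nu^{n+r}.
\]

\emph{The homodyne density of $\Delta$.} We have $\chi_\Delta(u)=\int\Delta(p-\frac{u_1}2,p+\frac{u_1}2)e^{iu_2p}dp$. Changing the variable to $\zeta$ gives
\[
\chi_\Delta(u)=\beta^2\,\varphi\Big(\frac{u_1-\beta^3}\beta\Big)\,\hat\varphi\Big(\frac{\beta^2u_2}{u_1}\Big)\,e^{i\beta^5u_2-i\beta^8u_2/u_1}.
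\]
Along the line $\R e_\theta$, the ratio $u_2/u_1$ is the constant $\tan\theta$. For $\cos\theta\ne0$ put
\[
s=\beta^2\tan\theta,\qquad y=\frac{\beta(x-\beta^5\sin\theta)}{\cos\theta}.
\]
Fourier inversion in \eqref{eq:slice} shows that, as measures at fixed $\theta$,
\begin{equation}\label{eq:pDelta}
|p_\Delta(x,\theta)|\,dx=\frac{\beta^2}{2\pi}\,|\hat\varphi(s)|\,|\hat\varphi(y)|\,dy .
\end{equation}

\emph{The state $\mu$.} The operators $X'=\beta X$ and $P'=(P-\beta^5)/\beta$ are canonically conjugate. Let $\phi_t$ be the pure Gaussian state in which they are uncorrelated, with variances $1/2$ and means $t$ and $0$. Let $\mu_1$ be the average of $\phi_t$ over the probability density proportional to $(1+|t|)^{-2n-2}$, and put $\mu=\mu_1^{\otimes r}$.

In $\phi_t$, the means and standard deviations of $X$ and $P$ are at most $\beta^5+|t|$. Gaussian moment bounds give $\Tr[H^{\lceil n\rceil}\phi_t]\lesssim(\beta^5+|t|)^{2\lceil n\rceil}$. By Jensen's inequality, $\Tr[H^n\phi_t]\lesssim(\beta^5+|t|)^{2n}$. Averaging over $t$, and using $H^n\le r^n\sum_jH_j^n$ on $r$ modes, we find $\Tr[H^n\mu]\lesssim\beta^{10n}=\nu^{5n/3}$.

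At fixed $\theta$, the variable $y$ is the outcome of measuring $X'+sP'$. In the state $\phi_t$ it is normal with mean $t$ and variance $(1+s^2)/2$. Keeping only $|t-y|\le1$ shows that its density under $\mu_1$ is $\gtrsim(1+s^2)^{-1/2}(1+|y|)^{-2n-2}$. The map $\theta\mapsto s$ is two-to-one, with $ds/d\theta\ge\beta^2$. By \eqref{eq:pDelta},
\[
\int\frac{|p_\Delta|^2}{p_{\mu_1}}\,dz\lesssim\beta^{2}\int|\hat\varphi(s)|^2(1+s^2)^{1/2}ds\int|\hat\varphi(y)|^2(1+|y|)^{2n+2}dy\lesssim\nu^{1/3}.
\]
Since $|p_D|\le2\prod_j|p_\Delta(z_j)|$, we conclude that $\int p_D^2/p_\mu\,dz\lesssim\nu^{r/3}$.
\end{proof}

\end{document}
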